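# Sharp Berry–Esseen Bounds for Realized Conformal Coverage of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of the coverage achieved by conformal prediction is only as reliable as its reference distribution. Zhai, Cheng and Wu (2026) proved that the realized coverage of split conformal prediction is asymptotically normal under functional dependence, without a rate. We determine the worst-case order of the approximation error. Suppose that the calibration and test windows are adjacent with lengths of order $n$, and that the functional dependence of the score indicators is $O(k^{-a})$ with $a>1$. The error in their theorem is then of order $n^{-(a-1)/(2a-1)}$, and it can be of order $n^{-1/2}\log n$ even under geometric decay. A Student statistic computed from a fixed number of test blocks is more accurate. Its error is $O(n^{-1/2})$ for $a>3/2$, $O(n^{-1/2}\log n)$ for $a=3/2$, and $O(n^{1-a})$ for $a<3/2$. No normalization improves on these three rates. The bounds require neither mixing nor a density, allow ties, and extend to all ratios of the window lengths.

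## 1 Introduction

Split conformal prediction calibrates a cutoff on one set of nonconformity scores and applies it to later observations (Vovk et al., 2005). The fraction of a test window that it covers is the *realized coverage*. For time series, Zhai, Cheng and Wu (2026, Theorem 3), cited below as ZCW, established a central limit theorem (CLT) for this fraction and used it to test for miscalibration. This paper asks how accurate that approximation is, and whether another statistic admits a more accurate one.

Suppose that a forecaster raises an alarm whenever a nominal 5% coverage test rejects. A CLT says that the false-alarm probability tends to 5%, but does not bound it at any given sample size. The gap can be large. In the simulations of ZCW, the test with normal critical values rejects more than 10% of the time with 512 calibration points.

Work on conformal prediction under mixing gives marginal coverage guarantees and concentration bounds (Oliveira et al., 2024; Barber and Pananjady, 2026). Gazin (2024) derives limit laws for realized coverage without temporal dependence. Rates of normal approximation have been studied for a different target, the coverage probability given the calibration set. Pournaderi (2026) treats independent weighted data. Ramos et al. (2026) treat mixing data through the sample-quantile bound of Lahiri and Sun (2009). These results do not concern an average over an adjacent dependent window.

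For ordinary sums, optimal Berry–Esseen bounds under functional dependence are due to Jirak (2016, 2026), and Cai et al. (2026) treat studentized sums. For indicators at a fixed threshold with dependence $O(k^{-a})$, Theorem 2.2 of Jirak (2026) gives the rate $n^{-1/2}$ when $a>9/4$. Dedecker et al. (2022) give conditional rates in a transportation distance. In our problem the threshold is random and depends on innovations that also drive the test scores. ZCW remove this randomness by a Bahadur representation. Its scaled remainder has order $n^{-1/4}$ even for iid data (Kiefer, 1967), so bounding that remainder does not give a root-$n$ rate. We instead prove a conditional Berry–Esseen bound at a threshold chosen from the past.

The paper makes three contributions.

1. **The exact rate in the coverage CLT.** We give a finite-sample version of ZCW's theorem for every polynomial exponent $a>1$ and show that its rate is attained. We also remove their density and no-ties assumptions, cover processes with nonsummable functional dependence, and extend the positivity of the limiting variance from $a>3$ to $a>1$.
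2. **A more accurate feasible test.** Studentizing with a fixed number of test blocks gives a smaller worst-case error than dividing by the true limiting standard deviation. The error has the root-$n$ order once $a>3/2$.
3. **Optimality.** No normalization, deterministic or estimated, has a smaller worst-case order of error. In particular, the threshold $3/2$ and the logarithm at that threshold are necessary.

Section 2 fixes notation. Section 3 states the upper bounds and Section 4 the lower bounds. The appendix contains the proofs.

## 2 Setup

Let $V_t=|Y_t-\widehat\mu(X_t)|$ be the nonconformity scores of a fixed predictor. As in ZCW, assume that $V_t=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$ with iid innovations. Write $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$, and let $F$ be the marginal CDF of the scores.

Put $p=1-\alpha\in(0,1)$ and $k_n=\lceil(n+1)p\rceil$. The cutoff $\widehat q_n$ is the $k_n$th smallest of $V_1,\ldots,V_n$, or $\infty$ if $k_n>n$. The realized coverage is
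$$
\widehat{\mathrm{Cov}}_{n,m}=\frac1m\sum_{t=n+1}^{n+m}\mathbf 1\{V_t\le\widehat q_n\}.
$$
Throughout, $N=\min\{n,m\}$ and $v_{n,m}=\sqrt{1/n+1/m}$. We write $d_K$ for the Kolmogorov distance and $\Phi$ for the standard normal CDF.

Let $V_k^*$ be obtained from $V_k$ by replacing $\varepsilon_0$ with an independent copy. Let $V_h'$ be obtained from $V_h$ by replacing all $\varepsilon_j$, $j\le0$. Define
$$
\theta_k=\sup_v\|\mathbf 1\{V_k\le v\}-\mathbf 1\{V_k^*\le v\}\|_2,\qquad
\tau_h=\sup_v\mathbb P\big(\mathbf 1\{V_h\le v\}\ne\mathbf 1\{V_h'\le v\}\big).
$$
The first coefficient is the functional dependence measure of Wu (2005), in the form used by ZCW. The second uses the whole-past coupling of Wu and Shao (2004). Lemma 5 shows that
$$
\tau_h\le\sum_{k\ge h}\theta_k^2. \tag{1}
$$

When $F$ is continuous, $U_t=F(V_t)$ is uniform and $V_t=F^{-1}(U_t)$ almost surely. Hence $\mathbf 1\{V_t\le\widehat q_n\}=\mathbf 1\{U_t\le\widehat u\}$ almost surely, where $\widehat u=F(\widehat q_n)$. Define
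$$
\xi_t(u)=\mathbf 1\{U_t\le u\}-u,\qquad c_h(u)=\mathbb E\,\xi_0(u)\xi_h(u),\qquad
\sigma^2(u)=\sum_{h\in\mathbb Z}c_h(u),\qquad \sigma_{\rm cov}=\sigma(p).
$$

Theorem 3 of ZCW states that
$$
(\widehat{\mathrm{Cov}}_{n,m}-p)/v_{n,m}\xrightarrow{d}N(0,\sigma_{\rm cov}^2),\qquad n,m\to\infty. \tag{2}
$$
It assumes that $F$ is continuous and that $\sum_k\theta_k<\infty$. It also assumes *quantile regularity*: there are no ties between different times, and $F$ has a density that is continuous at $F^{-1}(p)$ and bounded above and away from zero nearby.

## 3 General time series

Our bounds use one assumption.

**Assumption 1 (Continuity and coupling).** The CDF $F$ is continuous, and $\tau_h\le Ah^{-\gamma}$ for all $h\ge1$, where $A<\infty$ and $\gamma>1$.

By (1), $\theta_k=O(k^{-a})$ gives the coupling condition with $\gamma=2a-1$. Thus every summable polynomial decay is included. Geometric decay occurs in ZCW's nonmixing example
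$$
Y_t=(Y_{t-1}+\varepsilon_t)/2,\qquad \varepsilon_t\sim\operatorname{Bernoulli}(1/2),\qquad V_t=|Y_t-1/2|. \tag{3}
$$
Here $U_t=2V_t$. Replacing the past moves $U_h$ by at most $2^{1-h}$, so $\tau_h\le2^{2-h}$.

Assumption 1 can also hold when $\sum_k\theta_k=\infty$. Let $V_t=|\sum_{j\ge0}a_j\varepsilon_{t-j}|$, with standard normal innovations, $a_0\neq0$ and $a_j\sim cj^{-\beta}$, $c>0$. Integrating over $\varepsilon_h$ first gives
$$
\tau_h\le C\Big(\sum_{j\ge h}a_j^2\Big)^{1/2}=O(h^{1/2-\beta}),
$$
so $\beta>3/2$ suffices. The calculation in Appendix B of ZCW, which does not use their restriction $\beta<1$, gives $\theta_k\asymp k^{-\beta/2}$. This is summable only for $\beta>2$.

We compare three normalizations. For a fixed $B\ge2$, divide the test window into $B$ consecutive blocks whose lengths $m_j$ equal $\lfloor m/B\rfloor$ or $\lceil m/B\rceil$. Let $\overline I_j$ be the covered fraction of block $j$, and put
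$$
\widehat\sigma_B^2=\frac1{B-1}\sum_{j=1}^Bm_j\big(\overline I_j-\widehat{\mathrm{Cov}}_{n,m}\big)^2 .
$$
Define
$$
T_{\rm pop}=\frac{\widehat{\mathrm{Cov}}_{n,m}-p}{\sigma_{\rm cov}\,v_{n,m}},\qquad
T_{\rm loc}=\frac{\widehat{\mathrm{Cov}}_{n,m}-p}{\sigma(\widehat u)\,v_{n,m}},\qquad
T_B=\frac{\widehat{\mathrm{Cov}}_{n,m}-p}{\widehat\sigma_B\,v_{n,m}} .
$$
A denominator that is zero or undefined is replaced by one. The first statistic is the standardized form of (2). The second uses the variance at the realized cutoff. The third is computable from the data.

The error bounds involve
$$
\rho_N=\begin{cases}N^{-1/2},&\gamma>2,\\ N^{-1/2}\log N,&\gamma=2,\\ N^{-(\gamma-1)/2},&1<\gamma<2,\end{cases}
\qquad\qquad
\chi(\delta)=\delta+\sum_{h\ge1}\min\{\delta,\tau_h\}.
$$
Under Assumption 1, $\chi(\delta)\le C\delta^{1-1/\gamma}$ for $0\le\delta\le1$. Under geometric decay, $\chi(\delta)=O(\delta\log(1/\delta))$ as $\delta\downarrow0$. We can now state our main result.

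**Theorem 1 (Berry–Esseen bounds for realized coverage).** *Under Assumption 1, $\sigma_{\rm cov}>0$, and the following hold for all $n,m\ge3$.*

*(i)* $\;d_K(T_{\rm pop},N(0,1))\le C\{\rho_N+\chi(n^{-1/2})\}\le C'\{\rho_N+n^{-(\gamma-1)/(2\gamma)}\}$.

*(ii)* $\;d_K(T_{\rm loc},N(0,1))\le C\rho_N$.

*(iii)* $\;d_K(T_B,t_{B-1})\le C_B\,\rho_N$.

*The constants $C,C'$ depend only on $(\alpha,A,\gamma)$, and $C_B$ depends also on $B$.*

*Proof: Appendix A.4.*

The extra term in part (i) arises because calibration error and test error both fluctuate with scale $\sigma(\widehat u)$. The level $\widehat u$ differs from $p$ by about $n^{-1/2}$, and $\sigma^2(\cdot)$ need not be Lipschitz. Its modulus of continuity is bounded by $4\chi$.

The test blocks fluctuate with the same scale $\sigma(\widehat u)$, which therefore cancels from $T_B$. By part (iii), a two-sided test that compares $T_B$ with Student critical values has size within $2C_B\rho_N$ of its nominal level. Studentization with a fixed number of blocks is classical (Glynn and Iglehart, 1990; Ibragimov and Müller, 2010). ZCW apply it to calibration blocks and obtain a limit without a rate. We use test blocks because the cutoff is already determined when each of them begins.

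If no rate is needed, the polynomial decay can be dropped too. The following statement contains ZCW's theorem.

**Proposition 2 (Asymptotic normality without quantile regularity).** *If $F$ is continuous and either $\sum_k\theta_k<\infty$ or $\sum_h\tau_h<\infty$, then (2) holds, possibly with zero variance.*

*Proof: Appendix A.5.*

## 4 A study of worst-case processes

We now show that the rates in Theorem 1 are attained. The processes used below satisfy all the assumptions of ZCW's theorem, including quantile regularity. We begin with the population normalization.

**Theorem 3 (Exact error with the population variance).** *Let $m/n\to\kappa\in(0,\infty)$.*

*(i) For every $\alpha\in(0,1)$ and $\gamma>1$ there is a score process with uniform marginals, no ties, and $\theta_k\le2k^{-(\gamma+1)/2}$ for $k\ge1$, such that, for some $c>0$,*
$$
n^{(\gamma-1)/(2\gamma)}\{\mathbb P(T_{\rm pop}\le1)-\Phi(1)\}\longrightarrow-c .
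$$

*(ii) For the recursion (3) with $\alpha=0.1$ and every $x\in\mathbb R$,*
$$
\frac{\sqrt n}{\log_2n}\{\mathbb P(T_{\rm pop}\le x)-\Phi(x)\}\longrightarrow
-\sqrt{\frac{\kappa}{1+\kappa}}\;\frac{x^2\,\Phi'(x)}{20\,\sigma_{\rm cov}} .
$$

*Proof: Appendix B.1.*

Thus the root-$n$ rate fails for (2) in ZCW's own example, while it holds there for $T_B$.

The next result concerns all normalizations at once. Division by a positive random variable does not change the sign of the coverage error, so it is enough to find an error at zero. Jirak (2026) uses this observation for sums.

**Theorem 4 (Lower bounds for every normalization).** *Let $m=2n$ and $\alpha\in(0,1)$.*

*(i) For $1<\gamma\le2$ there is $c>0$ such that, for every large $n$, some score process with continuous $F$ and $\theta_k\le2k^{-(\gamma+1)/2}$, $k\ge1$, satisfies*
$$
\mathbb P(\widehat{\mathrm{Cov}}_{n,m}\le p)\ge\tfrac12+c\rho_n .
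$$

*(ii) For iid uniform scores, $\mathbb P(\widehat{\mathrm{Cov}}_{n,m}=p)\ge cn^{-1/2}$ for all large $n$ such that $pm$ is an integer.*

*Hence, for every positive random variable $D$ and every continuous law $\mathcal R$ with median zero, $d_K((\widehat{\mathrm{Cov}}_{n,m}-p)/D,\mathcal R)$ is at least $c\rho_n$ in case (i) and at least $cn^{-1/2}/2$ in case (ii).*

*Proof: Appendix B.2.*

For $m\asymp n$, Theorems 1, 3 and 4 give the following worst-case orders of the Kolmogorov error.

| Decay of $\theta_k$ | $T_{\rm pop}$ | $T_B$ (optimal among normalizations) |
|---|---|---|
| $k^{-a}$, $1<a<3/2$ | $n^{-(a-1)/(2a-1)}$ | $n^{-(a-1)}$ |
| $k^{-3/2}$ | $n^{-1/4}$ | $n^{-1/2}\log n$ |
| $k^{-a}$, $a>3/2$ | $n^{-(a-1)/(2a-1)}$ | $n^{-1/2}$ |
| geometric | $n^{-1/2}\log n$ | $n^{-1/2}$ |

## 5 Discussion

For windows of comparable length, the worst-case error in the coverage CLT comes from the roughness of the long-run variance as a function of the threshold. Studentizing within the test window removes this term, and the remaining error is unavoidable.

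The statistic $T_B$ requires the test data, so it gives a test and not an advance prediction interval for realized coverage. We do not determine the rate for variance estimators built from calibration blocks. The constants are not optimized, and the long-memory regimes of ZCW lie outside Assumption 1.

## A Proofs for general time series

Appendix A.1 collects coupling and variance bounds. Appendix A.2 estimates characteristic functions at a fixed threshold. Appendix A.3 proves the conditional bound at a random threshold, which is the main step. Appendices A.4 and A.5 prove Theorem 1 and Proposition 2.

Assumption 1 is in force through Appendix A.4. Positive constants $c,C$ depend only on $(\alpha,A,\gamma)$ unless stated otherwise. Write
$$
S_r(u)=\sum_{t=1}^r\xi_t(u),\qquad \bar\tau=\sum_{h\ge1}Ah^{-\gamma},\qquad J=[p/2,(1+p)/2].
$$
We omit a fixed argument $u$. A prime on a function of the innovations denotes replacement of all innovations at times $\le0$.

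### A.1 Coupling and the long-run variance

**Lemma 5 (Coupling bounds).** *Inequality (1) holds. For $g,h\ge1$ and every $u$,*
$$
|c_h|\le\|\mathbb E(\xi_h\mid\mathcal F_0)\|_1\le\tau_h,\qquad
\|\mathbb E(\xi_g\xi_{g+h}\mid\mathcal F_0)-c_h\|_1\le2A\max\{g,h\}^{-\gamma}. \tag{4}
$$
*If $\tilde u$ is $\mathcal F_0$-measurable, then*
$$
\mathbb E|\xi_h(\tilde u)-\xi_h'(\tilde u)|\le3\sqrt{\tau_h}. \tag{5}
$$

*Proof.* For $I=\mathbf 1\{V_h\le v\}$ we have $\mathbb P(I\ne I')=2\mathbb E\operatorname{Var}(I\mid\varepsilon_1,\ldots,\varepsilon_h)$. Reveal $\varepsilon_0,\varepsilon_{-1},\ldots$ in turn. As in the Efron–Stein inequality, the martingale increment due to $\varepsilon_{-j}$ has second moment at most $\theta_{h+j}^2/2$. Summing gives (1).

The first part of (4) holds because $|\xi_0|\le1$ and $\xi_h'$ is centered and independent of $\mathcal F_0$. For the second part, comparison with $\xi_g'\xi_{g+h}'$ gives the bound $\tau_g+\tau_{g+h}$, while conditioning first on $\mathcal F_g$ gives $2\tau_h$.

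Integrating over thresholds gives $\mathbb E|U_h-U_h'|\le\tau_h$. The indicators in (5) differ only if $|U_h'-\tilde u|\le\delta$ or $|U_h-U_h'|>\delta$. Since $U_h'$ is uniform and independent of $\tilde u$, this has probability at most $2\delta+\tau_h/\delta$. Optimizing over $\delta>0$ proves (5). ∎

The lower bound in the next lemma makes the positivity argument in Appendix A.6 of ZCW quantitative, and needs only convergence in $L^1$.

**Lemma 6 (The variance function).** *For all $u,v$,*
$$
|\sigma^2(u)-\sigma^2(v)|\le4\chi(|u-v|). \tag{6}
$$
*Moreover, $c\le\sigma(u)\le C$ for $u\in J$.*

*Proof.* Both $\mathbb P(U_0\le u,U_h\le u)$ and $u^2$ are nondecreasing and $2$-Lipschitz in $u$. Their difference $c_h$ is therefore $2$-Lipschitz. Together with $|c_h|\le\tau_h$, this gives (6) and the upper bound.

Let $P_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. Then
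$$
\sum_{j\ge h}\|P_0\xi_j\|_2^2\le\|\mathbb E(\xi_h\mid\mathcal F_0)\|_2^2\le\tau_h.
$$
Cauchy–Schwarz on dyadic ranges of $j$ gives $\sum_j\|P_0\xi_j\|_2<\infty$. Thus $D_t=\sum_{j\ge0}P_t\xi_{t+j}$ is a stationary sequence of square-integrable martingale differences. Since $c_h=\sum_{j\ge0}\mathbb E(P_0\xi_j\,P_0\xi_{j+h})$ for $h\ge0$, we have $\mathbb ED_0^2=\sigma^2$.

By (4), $\Gamma_t=\sum_{j\ge1}\mathbb E(\xi_{t+j}\mid\mathcal F_t)$ converges in $L^1$, and $D_t=\xi_t+\Gamma_t-\Gamma_{t-1}$. Put $\zeta_t=e^{2\pi i\Gamma_t}$. Because $S_r+ru$ is an integer,
$$
\mathbb E|\zeta_r-e^{2\pi iru}\zeta_0|\le2\pi\,\mathbb E|D_1+\cdots+D_r|\le2\pi\sigma\sqrt r .
$$
Taking $r=1$ gives $|\mathbb E\zeta_0|\le\pi\sigma/\sin(\pi u)$. Also, $\Gamma_r'$ is independent of $\zeta_0$, and $\mathbb E|\Gamma_r-\Gamma_r'|\le\sum_{h>r}\tau_h$. Hence
$$
1-2\pi\sigma\sqrt r\le|\mathbb E\,\zeta_r\overline{\zeta_0}|\le\frac{\pi^2\sigma^2}{\sin^2(\pi u)}+2\pi\sum_{h>r}\tau_h .
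$$
Choose $r=r(A,\gamma)$ so that the last term is at most $1/2$. The inequality then bounds $\sigma$ away from zero on $J$. ∎

### A.2 Characteristic functions at a fixed threshold

Put $\phi_r(s)=\mathbb Ee^{isS_r(u)}$ and
$$
\omega(s)=\sum_{h\ge1}h^{-\gamma}\min\{1,h|s|\}.
$$
This function increases with $|s|$ and tends to zero as $s\to0$. For $|s|\le1$ and $r\ge3$, direct summation gives
$$
|s|\le\omega(s),\qquad \omega(ys)\le(1+|y|)\,\omega(s),\qquad
\omega(r^{-1/2})+r^{-1/2}\sum_{h\le r}h^{-\gamma/2}\le C\rho_r. \tag{7}
$$
The next proof uses Lindeberg-type telescoping, as in Dedecker and Rio (2008).

**Lemma 7 (One block).** *For $r\ge1$ and $|s|\le1$,*
$$
|\phi_r(s)-e^{-r\sigma^2s^2/2}|\le Crs^2\{\omega(s)+\omega(1/r)\}. \tag{8}
$$
*There are $s_0,\lambda\in(0,1)$, depending only on $(\alpha,A,\gamma)$, such that $\lambda+2\bar\tau s_0<1$ and*
$$
\max\{|\phi_r(s)|,\,e^{-r\sigma^2s^2/2}\}\le\lambda\qquad\text{if }u\in J,\ |s|\le s_0,\ rs^2\ge1. \tag{9}
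$$

*Proof.* Since $\xi_t$ takes two values, $e^{is\xi_t}=\mu+\nu\xi_t$, where
$$
\mu=1-u(1-u)s^2/2+O(|s|^3),\qquad \nu=is+O(s^2).
$$
With $g_k=e^{isS_k}$ and $g_0=1$, this gives $\phi_{k+1}=\mu\phi_k+\nu\,\mathbb E(g_k\xi_{k+1})$. Telescoping $g_k$ yields
$$
\mathbb E(g_k\xi_{k+1})=\sum_{h=1}^k\big\{(\mu-1)\,\mathbb E(g_{k-h}\xi_{k+1})+\nu\,\mathbb E(g_{k-h}\xi_{k+1-h}\xi_{k+1})\big\}.
$$
By (4), the terms containing $\mu-1$ sum to $O(s^2)$.

Consider $\mathbb E\{g_{k-h}(\xi_{k+1-h}\xi_{k+1}-c_h)\}$. By (4), its modulus is at most $2Ah^{-\gamma}$. Alternatively, write
$$
g_{k-h}=1+\sum_{l=1}^{k-h}(g_{k+1-h-l}-g_{k-h-l}).
$$
The $l$th increment is $\mathcal F_{k+1-h-l}$-measurable and bounded by $|s|$. So (4) also gives the bound $2A|s|\sum_{l\ge1}\max\{l,h\}^{-\gamma}\le C|s|h^{1-\gamma}$. Since $|\phi_{k-h}-\phi_k|\le\min\{2,h|s|\}$, we obtain
$$
\mathbb E(g_{k-h}\xi_{k+1-h}\xi_{k+1})=c_h\phi_k+O(h^{-\gamma}\min\{1,h|s|\}).
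$$
Now $\mu+\nu^2\sum_{h\ge1}c_h=e^{-\sigma^2s^2/2}+O(|s|^3)$. Therefore
$$
|\phi_{k+1}-e^{-\sigma^2s^2/2}\phi_k|\le Cs^2\Big\{\omega(s)+\sum_{h>k}h^{-\gamma}\Big\}.
$$
Iterate over $0\le k<r$ and use $\sum_{k=0}^{r-1}\sum_{h>k}h^{-\gamma}=r\omega(1/r)$. This proves (8).

For (9), let $l=\lceil s^{-2}\rceil\le r$. Replacing the innovations up to time $l$ in $S_r-S_l$ gives $|\phi_r-\phi_l\phi_{r-l}|\le\bar\tau|s|$. By (8) at length $l$,
$$
|\phi_r(s)|\le e^{-\sigma^2/2}+C\omega(s).
$$
Lemma 6 and a small choice of $s_0$ finish the proof. ∎

### A.3 Conditional normal approximation at a random threshold

**Proposition 8 (Conditional Berry–Esseen bound).** *Fix $C_0>0$. Let $N\ge3$ be any real number and $r\ge N$ an integer. Suppose that $\tilde u$ is $\mathcal F_0$-measurable and lies in a deterministic closed subinterval of $J$ of length at most $C_0\sqrt{\log N/N}$. Then*
$$
\mathbb E\sup_y\Big|\mathbb P\Big(\frac{S_r(\tilde u)}{\sigma(\tilde u)\sqrt r}\le y\,\Big|\,\mathcal F_0\Big)-\Phi(y)\Big|\le C\rho_N,
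$$
*where $C$ may also depend on $C_0$.*

The proof uses long blocks, as in Jirak (2016), and a backward recursion in the spirit of the operator method of Nagaev (1957). The number of blocks will depend on the frequency.

*Proof.* **Step 1: rounding the threshold.** Place a grid of mesh at most $\delta=\rho_N/\sqrt r$ on the given interval, including its endpoints. It can be chosen with
$$
Q\le C\rho_N^{-1}\sqrt{r\log N/N} \tag{10}
$$
points. Let $u_-\le\tilde u\le u_+$ be the neighboring grid points. The count $\sum_{t=1}^r\mathbf 1\{U_t\le u\}$ is monotone in $u$, so its conditional CDF at $u=\tilde u$ lies between those at $u=u_\pm$.

By Lemma 6, the laws $N(ru,r\sigma^2(u))$ at these three thresholds are within Kolmogorov distance $C\{\sqrt r\delta+\chi(\delta)\}$ of one another. Since $N^{-(\gamma-1)/2}\le\rho_N$, we have $\delta\le\rho_N^{\gamma/(\gamma-1)}$, so this distance is at most $C\rho_N$. It therefore suffices to treat a threshold $\tilde u$ with values in the grid.

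**Step 2: blocks.** Fix $|s|\le s_0$ and put $x=s\sqrt r$. Divide $\{1,\ldots,r\}$ into $K$ consecutive blocks $(t_{j-1},t_j]$ whose lengths $r_j$ equal $\lfloor r/K\rfloor$ or $\lceil r/K\rceil$. We require that either $K=1$ or $K\le x^2/2$. In the second case $r_js^2\ge1$, so (9) applies to every block.

Take independent copies $\varepsilon^{(1)},\ldots,\varepsilon^{(K)}$ of the innovation sequence. Let $\xi_t^{(j)}$ be $\xi_t$ with the innovations at times $\le t_{j-1}$ taken from $\varepsilon^{(j)}$. The collections
$$
\eta_j=\big((\varepsilon^{(j)}_t)_{t\le t_{j-1}},\ (\varepsilon_t)_{t_{j-1}<t\le t_j}\big),\qquad 1\le j\le K,
$$
are independent of one another and of $\mathcal F_0$. With each sum taken over the block indicated on the left, define
$$
G_j(u)=\sum_t\xi_t^{(j)}(u),\qquad L_1(u)=\sum_t\xi_t(u),\qquad L_j(u)=\sum_t\xi_t^{(j-1)}(u)\quad(j\ge2).
$$
Then $G_j(u)$ is a function of $\eta_j$ and has the law of $S_{r_j}(u)$. For $j\ge2$, $L_j(u)$ is a function of $(\eta_{j-1},\eta_j)$, and $\mathbb E|L_j(u)-G_j(u)|\le\bar\tau$.

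In $L_j$, $j\ge2$, only innovations at lags exceeding $r/K$ have been replaced. Summing over the $Q$ grid points gives the first bound below. The second follows from (5) and (7):
$$
\mathbb E\Big|S_r(\tilde u)-\sum_jL_j(\tilde u)\Big|\le AQr^{1-\gamma}K^\gamma,\qquad
\mathbb E|L_1(\tilde u)-G_1(\tilde u)|\le C\sqrt r\,\rho_r. \tag{11}
$$

**Step 3: a backward recursion.** For deterministic $u\in J$, define
$$
f_K=1,\qquad f_{j-1}=\mathbb E(e^{isL_j}f_j\mid\eta_{j-1}),\qquad z_j=\mathbb E(e^{isG_j}f_j),\qquad M_j=\|f_j\|_\infty .
$$
Independence gives $M_{j-1}\le\|f_j\|_1\le M_j\le1$. Also $|z_j|\le M_j$ and $z_K=\phi_{r_K}(s)$. Replacing $L_j$ by $G_j$ in the definition of $f_{j-1}$ produces the constant $z_j$. Hence, for $2\le j\le K$,
$$
|z_{j-1}-\phi_{r_{j-1}}(s)z_j|\le\|f_{j-1}-z_j\|_1\le\bar\tau|s|M_j. \tag{12}
$$
For $4\le j\le K$, two applications of (12), together with (9), give
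$$
M_{j-3}\le\|f_{j-2}\|_1\le|z_{j-1}|+\bar\tau|s|M_{j-1}\le(\lambda+2\bar\tau s_0)M_j .
$$
Thus $M_j\le Ce^{-c(K-j)}$. Iterating (12), and decreasing $c$ if necessary,
$$
\Big|z_1-\prod_j\phi_{r_j}(s)\Big|\le\bar\tau|s|\sum_{j=2}^K\lambda^{j-2}M_j\le C|s|e^{-cK}.
$$

These bounds are uniform in $u\in J$, so we may evaluate all quantities at $u=\tilde u$. By independence,
$$
\mathbb E\big(e^{is\sum_jL_j}\mid\mathcal F_0\big)=\mathbb E(e^{isL_1}f_1\mid\mathcal F_0),\qquad
\mathbb E(e^{isG_1}f_1\mid\mathcal F_0)=z_1 .
$$
Using (11) and $M_1\le Ce^{-cK}$, we conclude that
$$
\mathbb E\Big|\mathbb E(e^{isS_r(\tilde u)}\mid\mathcal F_0)-\prod_j\phi_{r_j}(s)\Big|
\le C|x|\big\{\rho_re^{-cK}+Qr^{1/2-\gamma}K^\gamma\big\}. \tag{13}
$$

**Step 4: the number of blocks.** Restrict to $|x|\le s_0/\rho_N$. This implies $|s|\le s_0$, because $\rho_N\ge r^{-1/2}$. Note also that $\rho_r\le C\rho_N$. Choose $K_0=\lceil C_1\log N\rceil\ge2$, with $C_1$ so large that $\lambda^{K_0}$ and $e^{-cK_0}$ are at most $1/N$. Set
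$$
K=\max\big\{1,\ \min\{\lfloor x^2/2\rfloor,K_0\}\big\}.
$$

If $x^2\le2K_0$, then $x^2/4\le K\le1+x^2$. Since $1/r_j\le2K/r$, (7) gives $\omega(s)+\omega(1/r_j)\le C(1+x^2)\rho_r$. Replacing the factors one at a time and using (8) and (9),
$$
\Big|\prod_j\phi_{r_j}(s)-e^{-\sigma^2x^2/2}\Big|\le C\lambda^{K-1}x^2(1+x^2)\rho_r .
$$
If $x^2>2K_0$, then $K=K_0$, and both terms on the left have modulus at most $\lambda^{K_0}\le1/N$. Combining the two cases with (13),
$$
\mathbb E\big|\mathbb E(e^{ixS_r(\tilde u)/\sqrt r}\mid\mathcal F_0)-e^{-\sigma^2(\tilde u)x^2/2}\big|
\le C|x|\rho_Ne^{-cx^2}+\frac CN\mathbf 1\{|x|\ge1\}+C|x|Qr^{1/2-\gamma}(\log N)^\gamma .
$$

**Step 5: smoothing.** Esseen's inequality (Feller, 1971, Section XVI.3) bounds the Kolmogorov distance between a law with characteristic function $g$ and $N(0,\sigma^2)$ by
$$
\frac1\pi\int_{-x_0}^{x_0}\big|g(x)-e^{-\sigma^2x^2/2}\big|\frac{dx}{|x|}+\frac{C}{\sigma x_0}.
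$$
Apply it conditionally with $x_0=s_0/\rho_N$ and take expectations. By (10) and $r^{1-\gamma}\le N^{1-\gamma}$, the result is at most
$$
C\rho_N+CN^{-1}\log N+C\rho_N^{-2}N^{1/2-\gamma}(\log N)^{\gamma+1/2}.
$$
It remains to check that $N^{1/2-\gamma}(\log N)^{\gamma+1/2}\le C\rho_N^3$. For $\gamma>2$ this follows from $1/2-\gamma<-3/2$. For $\gamma=2$ the powers of $N$ agree and $5/2<3$. For $\gamma<2$ it follows from $1/2-\gamma<-3(\gamma-1)/2$. ∎

### A.4 Joint approximation and the Berry–Esseen bounds

Here $N=\min\{n,m\}$ again. We allow $B=1$, and constants may depend on $B$. We may assume that $N$ exceeds a fixed constant, since otherwise Theorem 1 holds after enlarging $C$.

Let $\tilde u$ be $\widehat u$ clipped to $[p-\delta_n,p+\delta_n]\subset J$, where $\delta_n=(\sup_J\sigma)\sqrt{\log N/n}$. Define
$$
W_0=\frac{\sqrt n(\tilde u-p)}{\sigma(\tilde u)},\qquad
W_j=\frac1{\sigma(\tilde u)\sqrt{m_j}}\sum_{t\in\text{test block }j}\xi_t(\tilde u),\quad 1\le j\le B .
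$$
Let $Z_0,\ldots,Z_B$ be independent standard normal variables, independent of the data.

**Lemma 9 (Calibration and test blocks).** *We have $\mathbb P(\tilde u\ne\widehat u)\le C\rho_N$. If a Borel set $\mathcal A\subset\mathbb R^{B+1}$ meets every line parallel to a coordinate axis in at most $d$ intervals, then*
$$
\big|\mathbb P\{(W_0,\ldots,W_B)\in\mathcal A\}-\mathbb P\{(Z_0,\ldots,Z_B)\in\mathcal A\}\big|\le Cd\rho_N .
$$

*Proof.* Let $\Psi$ be the CDF of $\widehat u$. The usual duality between order statistics and counts gives $\Psi(u)=\mathbb P\{S_n(u)\ge k_n-nu\}$, with or without ties. Apply Proposition 8 at a deterministic threshold and use $|k_n-np|\le2$. This gives
$$
\sup_{u\in J}\big|\Psi(u)-\Phi\{\sqrt n(u-p)/\sigma(u)\}\big|\le C\rho_n. \tag{14}
$$
Hence $\mathbb P(\tilde u\ne\widehat u)\le2\Phi(-\sqrt{\log N})+C\rho_n\le C\rho_N$.

The CDF $\Psi$ is continuous, because $\widehat u$ equals one of $U_1,\ldots,U_n$. So $\Psi(\widehat u)$ is uniform. By (14), it differs from $\Phi(W_0)$ by at most $C\rho_N$ on $\{\tilde u=\widehat u\}$. Thus
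$$
d_K(W_0,N(0,1))\le C\rho_N. \tag{15}
$$
This step does not require $u\mapsto(u-p)/\sigma(u)$ to be monotone or Lipschitz.

Now replace $W_B,W_{B-1},\ldots,W_1$, in this order, by the corresponding $Z_j$. When replacing $W_j$, condition on $Z_{j+1},\ldots,Z_B$ and on all innovations before test block $j$. This fixes $\tilde u$ and $W_0,\ldots,W_{j-1}$. The relevant section of $\mathcal A$ is then a fixed union of at most $d$ intervals. Proposition 8, shifted in time and used with $N/(2B)$ in place of $N$, bounds the expected replacement error by $Cd\rho_N$. Finally, replace $W_0$ using (15). ∎

*Proof of Theorem 1.* Positivity was proved in Lemma 6. By Lemma 9 we may work on $\{\tilde u=\widehat u\}$. Put
$$
w_1=\sqrt{m/(n+m)},\qquad w_2=\sqrt{n/(n+m)},\qquad b=\big(\sqrt{m_j/m}\big)_{j\le B},\qquad \mathbf W=(W_1,\ldots,W_B).
$$
Let $\Pi$ be the orthogonal projection onto the complement of the unit vector $b$. Direct calculation gives
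$$
T_{\rm loc}=w_1W_0+w_2\,b^\top\mathbf W,\qquad (B-1)\widehat\sigma_B^2=\sigma^2(\tilde u)\,|\Pi\mathbf W|^2 .
$$

*Part (ii).* Since $w_1^2+w_2^2=1$, this is Lemma 9 for half-spaces.

*Part (iii).* The set $\{\Pi\mathbf W=0\}$ is a proper subspace, so it has probability at most $C\rho_N$. Outside it, $T_B\le x$ is equivalent to
$$
w_1W_0+w_2\,b^\top\mathbf W-x|\Pi\mathbf W|/\sqrt{B-1}\le0 .
$$
This set is convex if $x\le0$ and has convex complement if $x\ge0$, so Lemma 9 applies with $d=2$. For Gaussian coordinates, $w_1Z_0+w_2b^\top\mathbf Z$ is standard normal and independent of $|\Pi\mathbf Z|^2\sim\chi^2_{B-1}$. The reference law is therefore $t_{B-1}$.

*Part (i).* Take $B=1$. Then $T_{\rm pop}=RT_{\rm loc}$, where $R=\sigma(\tilde u)/\sigma_{\rm cov}$. Lemma 6 and the inequality $\chi(y\delta)\le(1+y)\chi(\delta)$ give
$$
|R-1|+|R^{-1}-1|\le\epsilon(1+|W_0|),\qquad \epsilon=C\chi(n^{-1/2}). \tag{16}
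$$
If exactly one of $T_{\rm pop}$ and $T_{\rm loc}$ is at most $x$, then
$$
|T_{\rm loc}-x|\le\epsilon\,|T_{\rm loc}|\,(1+|W_0|).
$$
Along any line in the $(W_0,W_1)$-plane, the difference of the two sides is piecewise quadratic with at most four pieces. Lemma 9 therefore applies with $d=8$.

Put $Z=w_1Z_0+w_2Z_1$ and $\widetilde Z=w_2Z_0-w_1Z_1$. These are independent standard normal variables, and $|Z_0|\le|Z|+|\widetilde Z|$. It remains to bound
$$
\mathbb P\big\{|Z-x|\le\epsilon|Z|(1+|Z|+|\widetilde Z|)\big\}.
$$
By Markov's inequality, $\epsilon(1+|Z|+|\widetilde Z|)>1/2$ has probability at most $6\epsilon$. Otherwise the displayed event forces $2|x|/3\le|Z|\le2|x|$, and hence $|Z-x|\le2\epsilon|x|(1+2|x|+|\widetilde Z|)$. Conditioning on $\widetilde Z$ bounds this part by $8\epsilon|x|(1+|x|)\Phi'(2x/3)\le C\epsilon$, uniformly in $x$. Together with part (ii), this proves part (i). ∎

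### A.5 Asymptotic normality without quantile regularity

*Proof of Proposition 2.* We follow ZCW's argument on the uniform scale and add a bound for ties. It rests on two facts.

(a) $\sup_{r,u}r^{-1/2}\|S_r(u)\|_2<\infty$, and $\sup_rr^{-1/2}\|S_r(u)-S_r(p)\|_2\to0$ as $u\to p$.

(b) The test average of $\xi_t(p)$ minus its calibration average, divided by $v_{n,m}$, converges in law to $N(0,\sigma_{\rm cov}^2)$.

Suppose that $\sum_k\theta_k<\infty$. Martingale projections give
$$
\|S_r(u)\|_2\le\sqrt r\sum_k\theta_k,\qquad
\|S_r(u)-S_r(p)\|_2\le2\sqrt r\sum_k\min\{|u-p|^{1/2},\theta_k\},
$$
which proves (a). Fact (b) is the fixed-threshold limit in Appendix A.5 of ZCW, whose proof uses only this summability.

Suppose instead that $\sum_h\tau_h<\infty$. We have $|c_h|\le\tau_h$, and the lag-$h$ covariance of $\xi_t(u)-\xi_t(p)$ is bounded by $\min\{|u-p|,2\tau_h\}$. This proves (a). Dedecker and Rio (2000) prove that $S_r/\sqrt r$ converges in law to $N(0,\sum_hc_h)$ for a centered, square-integrable, adapted, stationary ergodic sequence whenever $\sum_h\xi_0\mathbb E(\xi_h\mid\mathcal F_0)$ converges in $L^1$. That condition holds here. Replacing the innovations up to time $n$ changes the test sum by $O(1)$ in $L^1$ and makes the two sums independent. This proves (b).

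By (a) and Chebyshev's inequality, $\widehat u-p=O_{\mathbb P}(n^{-1/2})$. Let $\widehat F_1,\widehat F_2$ be the empirical CDFs of $U_t$ on the calibration and test windows, and put $\Delta_i(u)=\widehat F_i(u)-\widehat F_i(p)-(u-p)$.

Fix $K$ and divide $\{|u-p|\le K/\sqrt n\}$ into $M$ equal cells. At each endpoint, $\Delta_i=o_{\mathbb P}(v_{n,m})$ by (a). Monotonicity extends this to the whole interval with an extra error of at most $2Kv_{n,m}/M$. Since $M$ is arbitrary, $\sup|\Delta_i|=o_{\mathbb P}(v_{n,m})$ on this interval.

A jump of $\widehat F_1$ inside the interval is at most $2\sup|\Delta_1|$, and $\widehat F_1(\widehat u-)\le k_n/n\le\widehat F_1(\widehat u)$. Letting $K\to\infty$ gives $\widehat F_1(\widehat u)=p+o_{\mathbb P}(v_{n,m})$. Hence
$$
\widehat{\mathrm{Cov}}_{n,m}-p=\widehat F_2(\widehat u)-\widehat F_1(\widehat u)+o_{\mathbb P}(v_{n,m})=\widehat F_2(p)-\widehat F_1(p)+o_{\mathbb P}(v_{n,m}),
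$$
and (b) finishes the proof. ∎

## B Proofs for the worst-case processes

Appendix B.1 converts the local shape of $\sigma^2(\cdot)$ into the leading error of $T_{\rm pop}$ and computes that shape in two models. Appendix B.2 proves the lower bounds for arbitrary normalizations. Any nonnegative process constructed here is a score process, with $Y_t=V_t$ and $\widehat\mu=0$.

### B.1 The population normalization

**Lemma 10 (Leading error term).** *Suppose that Assumption 1 holds and $m/n\to\kappa\in(0,\infty)$. Let $\epsilon_n\to0$ satisfy $\rho_n=o(\epsilon_n)$ and $\chi(n^{-1/2})=O(\epsilon_n)$. Suppose that*
$$
\epsilon_n^{-1}\{\sigma^2(p+z/\sqrt n)-\sigma^2(p)\}\to\psi(z)
$$
*locally uniformly, with $\psi$ continuous. Then, with $Z$ standard normal,*
$$
\frac{\mathbb P(T_{\rm pop}\le x)-\Phi(x)}{\epsilon_n}\longrightarrow
-\frac{x\,\Phi'(x)}{2\sigma_{\rm cov}^2}\;\mathbb E\,\psi\Big(\sigma_{\rm cov}\frac{\sqrt\kappa\,x+Z}{\sqrt{1+\kappa}}\Big).
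$$

*Proof.* Use the notation of Appendix A.4 with $B=1$. Both $R$ and $W_0$ are $\mathcal F_n$-measurable. Proposition 8 and Theorem 1(ii) give
$$
\mathbb P(T_{\rm pop}\le x)-\Phi(x)=\mathbb E\Big[\Phi\Big(\frac{x/R-w_1W_0}{w_2}\Big)-\Phi\Big(\frac{x-w_1W_0}{w_2}\Big)\Big]+O(\rho_n).
$$
Since $\sqrt n(\tilde u-p)=\sigma_{\rm cov}W_0+o_{\mathbb P}(1)$,
$$
(R^{-1}-1)/\epsilon_n=-\psi(\sigma_{\rm cov}W_0)/(2\sigma_{\rm cov}^2)+o_{\mathbb P}(1).
$$
By (16), the left side is bounded in modulus by $C(1+|W_0|)$. This bound is uniformly integrable, because $|W_0|\le C\sqrt{\log N}$ and (15) give $\mathbb EW_0^2\le1+C\rho_N\log N$.

Let $w_1,w_2$ now denote their limits. The mean value theorem shows that the required limit equals
$$
-\frac{x}{2\sigma_{\rm cov}^2}\,\mathbb E\Big[\psi(\sigma_{\rm cov}Z_0)\,\frac1{w_2}\Phi'\Big(\frac{x-w_1Z_0}{w_2}\Big)\Big].
$$
This is the stated expression, since the law of $Z_0$ given $w_1Z_0+w_2Z_1=x$ is $N(w_1x,w_2^2)$. ∎

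*Proof of Theorem 3(i).* We construct scores whose values persist when they lie just above $p$. Let $\varepsilon_t=(E_t,R_t)$ have independent standard exponential and uniform coordinates. With the convention $0^{-\gamma-1}=\infty$, put
$$
M_t=\min\Big\{\frac{E_{t-j}}{1+2^{-j}}:\ j\ge0,\ E_{t-j}\le j^{-\gamma-1}\Big\}.
$$
By the Borel–Cantelli lemma, the minimum is over a finite nonempty set. Define
$$
\lambda_j(y)=\min\{(1+2^{-j})y,\ j^{-\gamma-1}\},\qquad \Lambda_h(y)=\sum_{j\ge h}\lambda_j(y).
$$
The event $M_t>y$ means that $E_{t-j}>\lambda_j(y)$ for every $j$. Since $\lambda_j$ decreases in $j$,
$$
\mathbb P(M_0>y)=e^{-\Lambda_0(y)},\qquad \mathbb P(M_0>y,M_h>y)=e^{-2\Lambda_0(y)+\Lambda_h(y)} .
$$

Set $V_t=R_t$ if $R_t\le p$, and $V_t=p+\alpha(1-e^{-\Lambda_0(M_t)})$ otherwise. The function $\Lambda_0$ is continuous and strictly increasing, so $V_t$ is uniform. There are no ties, because the factors $1+2^{-j}$ are distinct. For $k\ge1$, replacing $\varepsilon_0$ changes $V_k$ only if $E_0$ or its copy is at most $k^{-\gamma-1}$. Hence $\theta_k^2\le2k^{-\gamma-1}$, and Assumption 1 holds.

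For $u\le p$ the indicators are iid, so $\sigma^2(u)=u(1-u)$. For $u=p+\delta$ with $\delta=\alpha(1-e^{-\Lambda_0(y)})$, conditioning on $(M_t)$ gives
$$
c_h(u)=\alpha^2e^{-2\Lambda_0(y)}(e^{\Lambda_h(y)}-1),\qquad h\ge1.
$$
Let $y\downarrow0$ and split the sums at $j_*=y^{-1/(\gamma+1)}$. Then
$$
\Lambda_0(y)\sim\Big(1+\frac1\gamma\Big)j_*^{-\gamma},\qquad
\sum_{h\ge1}\Lambda_h(y)=\sum_jj\lambda_j(y)\sim\Big(\frac12+\frac1{\gamma-1}\Big)j_*^{1-\gamma}.
$$
Consequently $\sigma^2(p+\delta)-\sigma^2(p)\sim c_1\delta^{1-1/\gamma}$ as $\delta\downarrow0$, with $c_1>0$.

Lemma 10 now applies with $\epsilon_n=n^{-(\gamma-1)/(2\gamma)}$ and $\psi(z)=c_1\max\{z,0\}^{1-1/\gamma}$. Its limit at $x=1$ is strictly negative. ∎

By (14), the calibration quantile of this process also has a normal approximation error of order at least $n^{-(\gamma-1)/(2\gamma)}$, however large $\gamma$ is. A root-$n$ bound for sample quantiles, such as the one stated by Lahiri and Sun (2009), therefore needs some smoothness of $\sigma^2(\cdot)$ in addition to polynomial decay of dependence. We do not use that bound.

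*Proof of Theorem 3(ii).* In (3), $U_{t-1}=\mathcal T(U_t)$ with $\mathcal T(y)=|2y-1|$. Therefore $c_h(u)=d_h(u,u)$, where
$$
d_h(u,v)=\int_0^u\big(\mathbf 1\{\mathcal T^h(y)\le v\}-v\big)\,dy .
$$
The map $\mathcal T^h$ sends each dyadic interval of length $2^{-h}$ linearly onto $[0,1]$. Complete dyadic intervals thus contribute zero, and
$$
|d_h(u,v)|\le2^{-h},\qquad |d_h(u,v_1)-d_h(u,v_2)|\le2^{-h}|v_1-v_2|.
$$
It follows that
$$
\sigma^2(p+\delta)-\sigma^2(p)=2\sum_{h\ge1}\{d_h(p+\delta,p)-d_h(p,p)\}+O(|\delta|).
$$

The iterates of $p=0.9$ are $0.8,0.6,0.2,0.6,0.2,\ldots$, and $\mathcal T^h$ is $2^h$-Lipschitz. If $2^h|\delta|\le0.1$, then $\mathcal T^h\le p$ between $p$ and $p+\delta$, so the $h$th summand equals $\delta/10$. The other summands total $O(|\delta|)$, because $|d_h|\le2^{-h}$. Hence
$$
\sigma^2(p+\delta)-\sigma^2(p)=\tfrac15\,\delta\log_2(1/|\delta|)+O(|\delta|).
$$
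Apply Lemma 10 with $\gamma=3$, $\epsilon_n=n^{-1/2}\log_2n$ and $\psi(z)=z/10$. ∎

### B.2 Arbitrary normalizations

*Proof of Theorem 4(i).* We add rare runs of large scores to an iid sequence. Let $\mathcal L$ be a set of run lengths:

- If $\gamma<2$, take $\mathcal L=\{\lfloor\epsilon\sqrt n\rfloor\}$, with a small fixed $\epsilon>0$.
- If $\gamma=2$, take all powers of two in $[n^{1/4},n^{1/2}]$.

The innovation $\varepsilon_t$ consists of a uniform variable $R_t$ and Bernoulli variables $\beta_{t,L}$ with means $\pi_L=L^{-\gamma-1}$, $L\in\mathcal L$, all independent. Put
$$
K_t=\sum_{L\in\mathcal L}\sum_{j=0}^{L-1}\beta_{t-j,L},\qquad V_t=R_t+\min\{K_t,1\},\qquad \mu_i=\sum_{L\in\mathcal L}L^i\pi_L .
$$
The marginal density is constant on each of $(0,1)$ and $(1,2)$, and there are no ties. For $k\ge1$, $\theta_k^2\le2\sum_{L>k}\pi_L\le4k^{-\gamma-1}$. Until the last step, the $O(\cdot)$ constants depend only on $\alpha$.

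**Conditioning on the runs.** Let $D_1$ and $D_2$ count the calibration and test times with $K_t>0$. Condition on $(K_t)$, and suppose first that $D_1+D_2\le\alpha n/2$. Put $j=\lfloor pm\rfloor$. The scores below one are iid uniform, and for large $n$ the cutoff is among them. Thus $\widehat{\mathrm{Cov}}_{n,m}\le p$ exactly when at most $j$ of the $k_n+j$ smallest pooled scores are test scores.

The number $\mathcal H$ of such test scores is hypergeometric. The population has size $3n-D_1-D_2$ and contains $2n-D_2$ test scores, and the sample has size $k_n+j=3pn+O(1)$. Its conditional moments satisfy
$$
j-\mathbb E\mathcal H=\frac{pn(D_2-2D_1)}{3n-D_1-D_2}+O(1),\qquad
\operatorname{Var}\mathcal H=\frac23np\alpha\Big\{1+O\Big(\frac{1+D_1+D_2}n\Big)\Big\}\asymp n .
$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). With $c_\alpha=\sqrt{p/(6\alpha)}$, the classical Berry–Esseen theorem therefore gives
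$$
\mathbb P\{\widehat{\mathrm{Cov}}_{n,m}\le p\mid(K_t)\}=\Phi\Big(c_\alpha\frac{D_2-2D_1}{\sqrt n}\Big)+O\Big(\frac1{\sqrt n}+\frac{D_1+D_2}n\Big). \tag{17}
$$
If $D_1+D_2>\alpha n/2$, (17) is trivial. Also $\mathbb E(D_1+D_2)\le3n\mu_1$.

**Averaging over the runs.** Let $\widetilde D_i$ be the sum of $\sum_LL\beta_{t,L}$ over the times $t$ in window $i$. Overlaps between runs cost $\mathbb E(K_t-1)_+\le\mathbb EK_t(K_t-1)\le\mu_1^2$ per time point. Runs crossing the ends of the window cost at most $2\mu_2$ in total. Hence
$$
\mathbb E|D_i-\widetilde D_i|\le2n\mu_1^2+2\mu_2 .
$$

The variable $\Xi=(\widetilde D_2-2\widetilde D_1)/\sqrt n$ is a sum of independent terms. Adding their cumulants, with $m=2n$ and $\max_L\pi_L\to0$, gives
$$
\mathbb E\Xi=0,\qquad \mathbb E\Xi^3=-\{6+o(1)\}\frac{\mu_3}{\sqrt n},\qquad \mathbb E\Xi^4=O\Big(\mu_2^2+\frac{\mu_4}n\Big).
$$
Take expectations in (17) and use $\Phi(y)=\frac12+\Phi'(0)(y-y^3/6)+O(y^4)$. Since $\mu_2\le1$ for large $n$,
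$$
\mathbb P(\widehat{\mathrm{Cov}}_{n,m}\le p)-\frac12
=\{\Phi'(0)c_\alpha^3+o(1)\}\frac{\mu_3}{\sqrt n}
+O\Big(\frac1{\sqrt n}+\mu_1+\sqrt n\,\mu_1^2+\mu_2^2+\frac{\mu_4}n\Big).
$$

**The two regimes.** If $\gamma<2$, then $\mu_3/\sqrt n\sim\epsilon^{2-\gamma}\rho_n$ and $\mu_4/n\le\epsilon\mu_3/\sqrt n$. The other error terms are $o(\rho_n)$, so a small $\epsilon$ proves the claim.

If $\gamma=2$, then $\mu_3=|\mathcal L|\sim\frac14\log_2n$. Moreover $\mu_1=O(n^{-1/2})$, $\mu_2=O(n^{-1/4})$ and $\mu_4=O(n^{1/2})$. The total error is $O(n^{-1/2})$, while the leading term has order $n^{-1/2}\log n$. ∎

*Proof of Theorem 4(ii) and the final assertion.* For iid uniform scores, $m\widehat{\mathrm{Cov}}_{n,m}$ is $\operatorname{Binomial}(m,\widehat u)$ given $\widehat u$. By (14), the event $|\widehat u-p|\le n^{-1/2}$ has probability bounded away from zero. On this event, the local de Moivre–Laplace theorem gives mass at least $cm^{-1/2}$ to the integer $pm$. This proves (ii).

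Division by $D>0$ preserves the events $\{\widehat{\mathrm{Cov}}_{n,m}-p\le0\}$ and $\{\widehat{\mathrm{Cov}}_{n,m}-p<0\}$. The law $\mathcal R$ gives probability $1/2$ to each of the corresponding half-lines, and the final assertion follows. ∎
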